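# A FOURTH-ROOT THRESHOLD FOR METROPOLIS-TYPE ANNEALING WITH IMPRECISE ENERGY MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first Metropolis-type annealing algorithm of Gelfand and Mitter [*SIAM J. Control Optim.*, 31 (1993), pp. 111–131] minimizes a smooth function $U$ of quadratic growth on $\mathbb R^d$ from its values alone. The polynomial accuracy that these values require is determined. Suppose that step $k$ uses $U+V_k$, where the functions $V_k$ do not depend on the trajectory. If $\sup|V_k|=O(k^{-p})$ with $p>1/4$, their convergence theorem holds with unchanged hypotheses, cooling constant, and limit law. At $p=1/4$ it fails for every admissible $U$: smooth zero-mean errors, independent from step to step, can make the chain converge with probability one to any prescribed point. The same exponent appears on general state spaces. For Metropolis chains at unit temperature, with nonnegative spectrum and relaxation time at most $\tau$ (where $\tau\ge2$), started in equilibrium, the worst-case bias caused by time-dependent energy errors of size $\eta\le1$ has exact order $\min\{1,\eta\sqrt{\log\tau}+\eta^2\sqrt\tau\}$.

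**Key words.** global optimization, simulated annealing, Metropolis algorithm, noisy measurements, perturbation of Markov chains

**AMS subject classifications.** 65K10, 60J22, 90C26

## 1. Introduction

Let $U(\cdot)$ be a smooth energy function on $\mathbb R^d$ whose global minima are sought. Building on the diffusion theory of Chiang, Hwang, and Sheu [3], Gelfand and Mitter [6] gave conditions under which the recursion

$$X_{k+1}=X_k-a_k(\nabla U(X_k)+\xi_k)+b_kW_k \tag{1.1}$$

converges in probability to the set of global minima. Here $\{W_k\}$ is white Gaussian noise, $a_k=A/k$, and $b_k^2=B/(k\log\log k)$. Their theorem is very tolerant of the measurement error $\xi_k$. Its variance may be unbounded, and its bias need only decay like some power of $k$.

In [7] the same authors proved convergence of a Metropolis-type chain, with steps of size $b_k$ and temperature $T_k=b_k^2/2a_k$, by casting it in the form (1.1). This chain needs no gradients, but its energy measurements are assumed exact. In [7, Remark 2] they observe that their estimates place it much farther from a gradient algorithm than a finite-difference scheme. We ask how much of the tolerance of (1.1) the Metropolis chain retains.

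Two answers suggest themselves. On a finite state space, annealing survives noise that is sufficiently small relative to the temperature [5]; see [2], [8] for further results. By analogy, any polynomial decay of the errors should suffice. On the other hand, the chain in [7] compares energies that differ by about $b_k\approx k^{-1/2}$. An energy error of size $k^{-p}$ can add a bias of order $k^{-p}/b_k$ to $\xi_k$, so the argument of [7] needs $p>1/2$.

Neither answer is correct. Assume the hypotheses of [7, Thm. 3], and let step $k$ use $U+V_k$, with $V_k$ not depending on the trajectory. We show that *convergence holds for all errors of size $O(k^{-p})$ if and only if $p>1/4$.* Thus the errors may greatly exceed the energy differences being tested, and they need not be smooth, centered, or slowly varying. At $p=1/4$, however, even unbiased errors can steer the chain to any point. A finite-difference scheme tolerates every $p>0$, so the distinction suggested in [7, Remark 2] is real.

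We also treat a fixed temperature on a general state space. Standard perturbation bounds for Markov chains, and their applications to noisy Metropolis algorithms, multiply a one-step error by a mixing or relaxation time [1], [12], [13], [14]. For example, the bound of [14] has order $\eta\tau$ for a fixed perturbation of size $\eta\ll1/\tau$, where $\tau$ is the relaxation time. Second-order bounds for Gibbs samplers under spatial mixing appear in [11]. For energy errors in a Metropolis chain with nonnegative spectrum, we obtain the bound $\eta\sqrt{\log\tau}+\eta^2\sqrt\tau$ and show that both terms are necessary. The tolerable error is therefore of order $\tau^{-1/4}$.

The mechanism of our counterexamples is the ratchet effect, in which a fluctuating potential produces directed motion [15]. Saloff-Coste and Zúñiga [16, § 4] asked for quantitative stability results for time-dependent perturbations of a chain, and gave an unstable example. Huang and Kumagai [9] constructed ballistic walks among nearly constant time-dependent conductances. Our convergence proof uses a corrector, as in the perturbed test function method [10] and Zvonkin's transformation [17]. A related regularity threshold occurs for diffusions with distributional drift [4]. To our knowledge, the exponent $1/4$ for annealing and the matching bounds at fixed temperature are new.

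Section 2 recalls the result we need about (1.1). The algorithms and theorems are stated in § 3, and the proofs occupy § 4.

## 2. Stochastic gradient algorithms

We write $HU$ for the Hessian of $U$, $a\vee b$ and $a\wedge b$ for maximum and minimum, and $[a]^+=a\vee0$. The symbol $E_x$ denotes expectation for a process started at $x$ at time zero. The vectors $W,W_0,W_1,\dots$ are independent standard Gaussians in $\mathbb R^d$.

Fix $A,B>0$ and $0<\gamma<1/4$. Let $a_k,b_k$ be positive, with

$$a_k=\frac Ak,\qquad b_k^2=\frac{B}{k\log\log k}\qquad\text{for large }k,$$

and put

$$T_k=\frac{b_k^2}{2a_k},\qquad \ell_k(x)=b_k\big((a_k^\gamma|x|)\vee1\big).$$

On any compact set, $\ell_k(x)=b_k$ for large $k$.

*Condition 1.* $U$ is $C^2$, $\min U=0$, $HU$ is bounded, and

$$\liminf_{|x|\to\infty}\frac{|\nabla U(x)|}{|x|}>0,\qquad \lim_{|x|\to\infty}\left\langle\frac{\nabla U(x)}{|\nabla U(x)|},\frac x{|x|}\right\rangle=1 .$$

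*Condition 2.* The probability measures with densities proportional to $e^{-U/T}$ converge weakly, as $T\to0$, to a measure $\pi$.

Apart from the normalization of $\min U$, these are equivalent to the assumptions on $U$ in [7, Thm. 3]. Indeed, either set of assumptions makes $U$ comparable to $|x|^2$ at infinity, and Condition 7 of [7] then says that $HU$ is bounded. Let $C_0$ be the constant, depending only on $U$, defined in [3] and [7, § 2.1].

Consider a process adapted to a filtration $\{\mathcal F_k\}$ and satisfying

$$Z_{k+1}=Z_k-a_k(\nabla U(Z_k)+\xi_k)+\ell_k(Z_k)W_k, \tag{2.1}$$

where $W_k$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$.

**THEOREM 1** (Gelfand and Mitter). *Assume Conditions 1 and 2. Suppose that, for some $L<\infty$, $\alpha>-1$, and $\beta>0$,*

$$E\{|\xi_k|^2\mid\mathcal F_k\}\le La_k^\alpha(1+|Z_k|^2),\qquad |E\{\xi_k\mid\mathcal F_k\}|\le La_k^\beta(1+|Z_k|). \tag{2.2}$$

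*Then $\{Z_k\}$ is tight, uniformly for initial states in a compact set. If also $B/A>C_0$, then $E_xf(Z_k)\to\pi(f)$ for every bounded continuous $f$, uniformly for $x$ in a compact set.*

This combines Theorems 2 and 1 of [7], taking $\psi_k=\nabla U$ in the former.

## 3. Metropolis-type algorithms with imprecise measurements

### 3.1. Annealing in $\mathbb R^d$

Let $V_0,V_1,\dots$ be real Borel functions, and put $U_k=U+V_k$.

*Annealing algorithm with errors $\{V_k\}$.* Given $X_k=x$, generate the candidate $y=x+\ell_k(x)W_k$. Set $X_{k+1}=y$ with probability

$$s_k(x,y)=\exp\left(-\frac{2a_k}{\ell_k(x)^2}[U_k(y)-U_k(x)]^+\right), \tag{3.1}$$

and otherwise set $X_{k+1}=x$.

When $V_k=0$ this is Algorithm 1 of [7]. Both energies are measured afresh at every step.

**THEOREM 2.** *Assume Conditions 1 and 2, and let $B/A>C_0$. Let $\{V_k\}$ be deterministic, with $\sup_x|V_k(x)|=O(k^{-p})$ for some $p>1/4$. Then, for every bounded continuous $f$,*

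$$\lim_{k\to\infty}E_xf(X_k)=\pi(f)$$

*uniformly for $x$ in a compact set.*

By conditioning, the theorem also covers random errors that obey the same deterministic bound and are independent of the algorithm's random numbers.

**THEOREM 3.** *Assume Condition 1. Let $A,B>0$ and $z\in\mathbb R^d$ be arbitrary, and let $\varepsilon_k>0$ satisfy*

$$\varepsilon_k\,k^{1/4}(\log\log k)^{3/4}\to\infty. \tag{3.2}$$

(a) *There are random $C^\infty$ functions $V_k$, independent of each other and of the algorithm's random numbers, and supported in a fixed ball, such that $|V_k|\le\varepsilon_k$, $EV_k(x)=0$ for every $x$, and $X_k\to z$ with probability one from every initial state.*

(b) *There are deterministic $C^\infty$ functions $V_k$, supported in a fixed ball, such that $|V_k|\le\varepsilon_k$ and $X_k\to z$ with probability one from every initial state.*

The sequence $\varepsilon_k=k^{-1/4}$ satisfies (3.2). Hence, for each admissible $U$, the range $p>1/4$ in Theorem 2 is exact.

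### 3.2. Fixed temperature on a general state space

Let $\mu$ be a $\sigma$-finite measure on a space $\Sigma$, and let $Q$ be a transition kernel such that $\mu(dx)Q(x,dy)$ is symmetric. Measure energy in units of the temperature, and let $\Pi(dx)\propto e^{-U(x)}\mu(dx)$ be a probability measure. No smoothness of $U$ is assumed here.

Let $P$ be the Metropolis kernel that draws $y$ from $Q(x,\cdot)$ and accepts it with probability $e^{-[U(y)-U(x)]^+}$. Write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2(\Pi)$ and $L^1(\Pi)$, and let $\tau\ge2$.

*Condition 3.* The spectrum of $P$ on the zero-mean functions in $L^2(\Pi)$ lies in $[0,1-1/\tau]$.

Nonnegativity holds, for example, if $Q$ stays in place with probability at least $1/2$.

Now run the chain with $U+V_k$ in place of $U$ at step $k$, where the $V_k$ are deterministic measurable functions with $|V_k|\le\eta\le1$. Let $f_n$ be the density of $X_n$ with respect to $\Pi$, and put

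$$\delta=\eta\sqrt{\log\tau}+\eta^2\sqrt\tau .$$

**THEOREM 4.** *There are universal constants $c,C>0$ with the following properties.*

(a) *If Condition 3 holds, $\delta\le c$, and $f_0\in L^2(\Pi)$, then for all $n$*

$$\|f_n-1\|\le4e^{-n/(6\tau)}\|f_0-1\|+C\delta .$$

(b) *For every $\tau\ge2$ and $0<\eta\le1$, there are a finite-state chain satisfying Condition 3, errors $|V_k|\le\eta$, and a time $n$ such that $f_0=1$ and*

$$\|f_n-1\|_1\ge c(\delta\wedge1).$$

Near time $k$, the annealing chain takes about $k$ steps to travel a unit distance. This suggests why the exponents in Theorems 2–4 agree, although we do not derive the annealing results from Theorem 4.

## 4. Proofs of Theorems 2–4

The letters $c,C$ denote positive constants that may vary from line to line. Both upper bounds rest on one identity. Put

$$S_k(x,y)=\big(U_k(x)\vee U_k(y)\big)-\big(U(x)\vee U(y)\big).$$

Then $S_k$ is symmetric, $|S_k|\le\sup|V_k|$, and

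$$[U_k(y)-U_k(x)]^+=[U(y)-U(x)]^++S_k(x,y)-V_k(x). \tag{4.1}$$

The error is thus a symmetric term plus a term that does not depend on the candidate.

In §§ 4.1 and 4.2 we write

$$X_{k+1}=X_k+\zeta_k\ell_k(X_k)W_k,\qquad m_k(x)=E\{X_{k+1}-X_k\mid X_k=x\},$$

where $\zeta_k\in\{0,1\}$ indicates acceptance. The $\sigma$-field $\mathcal F_k$ is generated by all random variables used before step $k$.

### 4.1. Proof of Theorem 2

We shall displace $X_k$ slightly so that the displaced process satisfies (2.1) and (2.2). Estimates below hold for large $k$, uniformly in the other variables.

Let $|V_k|\le\varepsilon_k=Ck^{-p}$. Choose

$$\tfrac14<q<\min\{p,\ \tfrac12-\gamma,\ \tfrac14+\tfrac\gamma2\},$$

and put $\eta_k=k^{-q}$. Since $|\nabla U(x)|\le C(1+|x|)\le Ca_k^{-\gamma}\ell_k(x)/b_k$, the three upper bounds on $q$ give

$$2a_k\varepsilon_k\le\eta_kb_k^2,\qquad a_k|\nabla U(x)|\le\eta_k\ell_k(x),\qquad b_ka_k^\gamma+a_k+k^{-1}\le\eta_k^2. \tag{4.2}$$

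Let $G_t$ denote convolution with the normal law $N(0,tI)$, with $G_0$ the identity. For $\ell>0$ define

$$F_k^\ell(x)=E\{W\,S_k(x,x+\ell W)\}.$$

**LEMMA 1.** *With $\ell=\ell_k(x)$,*

(a) $1-s_k(x,x+\ell w)\le C\eta_k(1+|w|^2)$;

(b) $m_k(x)=-a_k\nabla U(x)-(2a_k/\ell)F_k^\ell(x)+O(\ell\eta_k^2)$.

The middle term in (b) can be much larger than the gradient term. The next lemma provides a corrector that removes it.

**LEMMA 2.** *There are Borel functions $\chi_k^\ell:\mathbb R^d\to\mathbb R^d$ such that, for $\ell,\ell'\ge b_k$,*

(a) $G_{\ell^2}\chi_{k+1}^\ell-\chi_k^\ell=(2a_k/\ell)F_k^\ell+\eta_k^2G_{\ell^2}\chi_{k+1}^\ell$;

(b) $|\chi_k^\ell|\le C\ell$ *and* $|\chi_k^\ell-\chi_k^{\ell'}|\le C|\ell-\ell'|$;

(c) $|\chi_k^\ell(x+\ell w)-\chi_k^\ell(x)|\le C\ell\eta_k(1+|w|)\log k$.

We first deduce the theorem from the lemmas. Fix a large $k_0$. Put $Z_k=X_k$ for $k\le k_0$, and

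$$Z_k=X_k+\chi_k^{\ell_k(X_k)}(X_k),\qquad k>k_0 .$$

Lemma 2(b) gives $|Z_k-X_k|\le C\ell_k(X_k)\le Cb_k(1+|X_k|)$. Since $b_k\to0$, it follows for $k>k_0$ that

$$|Z_k-X_k|\le C\ell_k(X_k)\le Cb_k(1+|Z_k|). \tag{4.3}$$

Condition on $\mathcal F_k$, where $k>k_0$. Write $x=X_k$, $\ell=\ell_k(x)$, and $\ell'=\ell_{k+1}(X_{k+1})$. Both $\ell$ and $\ell'$ are at least $b_{k+1}$. The function $\ell_{k+1}$ has Lipschitz constant at most $b_ka_k^\gamma$, and $\ell_{k+1}(x)=\ell(1+O(1/k))$. Hence (4.2) gives

$$|\ell'-\ell|\le C\ell\eta_k^2(1+|W_k|).$$

By Lemma 2(a),

$$Z_{k+1}-Z_k=\zeta_k\ell W_k+\frac{2a_k}\ell F_k^\ell(x)+M_k+R_k, \tag{4.4}$$

where

$$\begin{aligned}M_k&=\chi_{k+1}^\ell(x+\ell W_k)-G_{\ell^2}\chi_{k+1}^\ell(x),\\ R_k&=(\chi_{k+1}^{\ell'}-\chi_{k+1}^\ell)(X_{k+1})+(1-\zeta_k)\big(\chi_{k+1}^\ell(x)-\chi_{k+1}^\ell(x+\ell W_k)\big)+\eta_k^2G_{\ell^2}\chi_{k+1}^\ell(x).\end{aligned}$$

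The term $M_k$ has conditional mean zero. By Lemma 2(b) and (c),

$$|M_k|\le C\ell\eta_k(1+|W_k|)\log k,\qquad |R_k|\le C\ell\big(\eta_k^2+(1-\zeta_k)\eta_k\log k\big)(1+|W_k|).$$

Lemma 1(a) gives $E\{(1-\zeta_k)(1+|W_k|)^2\mid\mathcal F_k\}\le C\eta_k$, and (4.2) gives $(2a_k/\ell)|F_k^\ell|\le C\ell\eta_k$. Substituting these bounds and Lemma 1(b) into (4.4), we find

$$\begin{aligned}E\{Z_{k+1}-Z_k\mid\mathcal F_k\}&=-a_k\nabla U(x)+O(\ell\eta_k^2\log k),\\ E\{|Z_{k+1}-Z_k-\ell W_k|^2\mid\mathcal F_k\}&=O(\ell^2\eta_k).\end{aligned} \tag{4.5}$$

Now define $\xi_k$ by (2.1). By (4.2), (4.3), and the bound on $HU$, both $a_k|\nabla U(Z_k)-\nabla U(x)|$ and $|\ell_k(Z_k)-\ell|$ are $O(\ell\eta_k^2)$. Also $a_k|\nabla U(x)|\le\ell\eta_k$ and $\ell\le Ck^{-1/2}(1+|Z_k|)$. Therefore (4.5) yields

$$|E\{\xi_k\mid\mathcal F_k\}|\le Ck^{1/2-2q}(\log k)(1+|Z_k|),\qquad E\{|\xi_k|^2\mid\mathcal F_k\}\le Ck^{1-q}(1+|Z_k|^2).$$

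This is (2.2) with $\alpha=q-1$ and any $0<\beta<2q-\frac12$. The finitely many steps $k\le k_0$ are covered by enlarging $L$, because $|Z_{k+1}|\le C(1+|Z_k|)(1+|W_k|)$ at those steps.

Theorem 1 now applies to $\{Z_k\}$. Tightness and (4.3) show that $E_x|f(Z_k)-f(X_k)|\to0$ uniformly on compact sets. This proves Theorem 2, subject to the two lemmas.

*Proof of Lemma 1.* Write $s_k(x,x+\ell w)=e^{-u(w)}$. By (4.1) and Taylor's theorem,

$$u(w)=\frac{2a_k}\ell[\langle\nabla U(x),w\rangle]^++\frac{2a_k}{\ell^2}\big(S_k(x,x+\ell w)-V_k(x)\big)+O(a_k|w|^2).$$

Thus $0\le u(w)\le C\eta_k(1+|w|^2)$ by (4.2), which proves (a). It also gives

$$m_k(x)=\ell E\{We^{-u(W)}\}=-\ell E\{Wu(W)\}+O(\ell\eta_k^2).$$

Part (b) follows from $EW=0$, the identity $E\{W[\langle v,W\rangle]^+\}=v/2$, and $a_k\le\eta_k^2$. □

The symmetry of $S_k$ enters through the following estimate.

**CLAIM.** *For integers $j\ge0$, the function $H_j(x,\ell)=G_{j\ell^2}F_k^\ell(x)$ satisfies*

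$$|H_j|+\ell|\partial_\ell H_j|\le\frac{C\varepsilon_k}{\sqrt{j+1}},\qquad |H_j(x+\ell w,\ell)-H_j(x,\ell)|\le\frac{C\varepsilon_k(1+|w|)}{j+1}.$$

*Proof.* For $j\ge1$ let $\varphi_j$ be the density of $N(0,jI)$, and put $\omega(w)=w\varphi_1(w)$. We have

$$H_0(x,\ell)=\ell^{-d}\int\omega\Big(\frac{y-x}\ell\Big)S_k(x,y)\,dy .$$

Differentiating the kernel in $\ell$ gives the first bound for $j=0$. The second follows from $|H_0|\le C\varepsilon_k$.

For $j\ge1$,

$$H_j(x,\ell)=\iint\varphi_j(u)\,\omega(v-u)\,S_k(x+\ell u,x+\ell v)\,du\,dv .$$

Since $\omega$ is odd and $S_k$ is symmetric, we may replace $\varphi_j(u)\omega(v-u)$ by

$$K_j(u,v)=\tfrac12\big(\varphi_j(u)-\varphi_j(v)\big)\omega(v-u).$$

Consequently,

$$H_j(x,\ell)=\ell^{-2d}\iint K_j\Big(\frac{x'-x}\ell,\frac{y'-x}\ell\Big)S_k(x',y')\,dx'\,dy' .$$

The kernel is a Schwartz function, so we may differentiate under the integral. The operator $\ell\partial_\ell$ replaces $K_j$ by $-(2d+u\cdot\nabla_u+v\cdot\nabla_v)K_j$. The operator $\ell\partial_{x_i}$ replaces it by $-(\partial_{u_i}+\partial_{v_i})K_j$.

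Each of these kernels is a linear combination, with coefficients independent of $j$, of terms $(h(u)-h(v))\tilde\omega(v-u)$, where $\tilde\omega$ is $\omega$ or $(w\cdot\nabla)\omega$. The integral of the norm of such a term is at most

$$\int|\nabla h(u)|\,du\int|w|\,|\tilde\omega(w)|\,dw .$$

For $H_j$ and $\ell\partial_\ell H_j$, the function $h$ is $\varphi_j$ or $u\cdot\nabla\varphi_j$, and scaling gives $\int|\nabla h|\le Cj^{-1/2}$. For $\ell\partial_{x_i}H_j$, it is $\partial_i\varphi_j$, and $\int|\nabla h|\le C/j$. The claim follows. □

*Proof of Lemma 2.* Put $\theta_{k,j}=\prod_{i=k}^{k+j-1}(1-\eta_i^2)$, with $\theta_{k,0}=1$, and define

$$\chi_k^\ell=-\frac2\ell\sum_{j=0}^\infty\theta_{k,j}\,a_{k+j}\,G_{j\ell^2}F_{k+j}^\ell .$$

We have $\theta_{k,j}\le\exp(-j(k+j)^{-2q})$. This is at most $\exp(-j\eta_k^2/2)$ for $j\le k$, and at most $\exp(-j^{1-2q}/2)$ for $j>k$. Hence

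$$\sum_j\frac{\theta_{k,j}}{\sqrt{j+1}}\le\frac C{\eta_k},\qquad \sum_j\frac{\theta_{k,j}}{j+1}\le C\log k. \tag{4.6}$$

For $\ell\ge b_k$, (4.2) gives $2a_{k+j}\varepsilon_{k+j}/\ell\le\ell\eta_k$. The claim and (4.6) now give (c), together with $|\chi_k^\ell|+\ell|\partial_\ell\chi_k^\ell|\le C\ell$, which implies (b). Separating the term $j=0$ gives

$$\chi_k^\ell=-(2a_k/\ell)F_k^\ell+(1-\eta_k^2)G_{\ell^2}\chi_{k+1}^\ell,$$

which is (a). □

*Remark 1.* In (2.1), replace $\nabla U+\xi_k$ by the vector of forward coordinate differences of $U_k$ with spacing $k^{-p/2}$. Errors of size $O(k^{-p})$ then give $\xi_k=O(k^{-p/2})$, so Theorem 1 applies for every $p>0$. In particular, this scheme converges under the errors of size $k^{-1/4}$ that defeat the Metropolis chain in Theorem 3.

### 4.2. Proof of Theorem 3

By decreasing $\varepsilon_k$, we may assume that $\varepsilon_k\le k^{-1/4}$ for $k\ge1$. Put

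$$\nu_k=\frac{\varepsilon_k}{T_k},\qquad \lambda_k=\frac{b_k\nu_k^2}{a_k}=\frac{2\varepsilon_k^2}{b_kT_k}.$$

Then

$$\nu_k\to0,\qquad \lambda_k\to\infty,\qquad b_k/T_k=o(\nu_k^2),\qquad b_k\nu_k^3=o(a_k). \tag{4.7}$$

The errors will be concentric waves around $z$, with the following profile.

**LEMMA 3.** *There is a $C^\infty$ function $g:\mathbb R\to[-1,1]$, with some period $\Lambda$ and mean zero, such that*

$$\kappa:=-\tfrac12E\big\{Y\,([g(\Theta+Y)-g(\Theta)]^+)^2\big\}>0 .$$

*Here $Y$ is standard normal, and $\Theta$ is independent of $Y$ and uniform modulo $\Lambda$.*

By Condition 1, there is $R\ge1$ such that

$$\langle\nabla U(x),x-z\rangle\ge c|x-z|^2\qquad\text{for }|x-z|\ge R. \tag{4.8}$$

Choose a smooth $\psi:\mathbb R^d\to[0,1]$ that is positive for $0<|x-z|\le R$, is zero for $|x-z|\ge2R$, and vanishes to infinite order at $z$. Let $\Theta_k$ be independent copies of $\Theta$, and set

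$$V_k(x)=\varepsilon_k\,\psi(x)\,g\Big(\Theta_k+\frac{|x-z|}{b_k}\Big). \tag{4.9}$$

These functions are smooth, centered, and bounded by $\varepsilon_k$. Since the phases are independent, $\{X_k\}$ remains a Markov chain when they are averaged out. We let $m_k$ denote the mean increment of this averaged chain, and put $e(x)=(x-z)/|x-z|$.

**LEMMA 4.** *For each $\rho>0$, uniformly for $|x-z|\ge\rho$,*

$$m_k(x)=-a_k\big(\nabla U(x)+\kappa\lambda_k\psi(x)^2e(x)\big)+o(a_k)(1+|x|).$$

Granting the lemmas, fix $0<\rho<1/4$ and put $r_k=|X_k-z|$. We show that the chain returns to $\{r_k<\rho\}$ infinitely often, and then that it eventually stays in $\{r_k\le3\rho\}$.

For large $k$,

$$E\{r_{k+1}^2-r_k^2\mid\mathcal F_k\}\le2\langle m_k(X_k),X_k-z\rangle+d\,\ell_k(X_k)^2\le-ca_k\quad\text{on }\{r_k\ge\rho\}.$$

This follows from Lemma 4 and $b_k^2=o(a_k)$, using $\lambda_k\to\infty$ when $\rho\le r_k\le R$ and (4.8) when $r_k\ge R$. Thus $r_k^2+c\sum_{j<k}a_j$, started at any large time and stopped when $r_k<\rho$, is a nonnegative supermartingale. Since $\sum a_k=\infty$, we have $r_k<\rho$ infinitely often with probability one.

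Next, let

$$M_k=1_{\{r_k\le1\}}\big(r_{k+1}-E\{r_{k+1}\mid\mathcal F_k\}\big).$$

For large $k$, this martingale difference satisfies $|M_k|\le b_k(|W_k|+E|W|)$. It is therefore conditionally sub-Gaussian: $E\{e^{uM_k}\mid\mathcal F_k\}\le e^{Cu^2b_k^2}$ for all real $u$, with $C$ depending only on $d$.

For $h>0$, divide time into the windows $I_j=\{k:jh\le\log k<(j+1)h\}$. Then $\sum_{k\in I_j}b_k^2\sim Bh/\log j$. By the exponential maximal inequality, for large $j$ the partial sums of $M_k$ over $I_j$ leave $[-\rho/4,\rho/4]$ with probability at most $2\exp(-c\rho^2h^{-1}\log j)$, where $c$ does not depend on $h$. Fix $h$ so small that these probabilities are summable.

An interval $[n,n')$ meets at most $2+h^{-1}\log(n'/n)$ windows. By the Borel–Cantelli lemma, with probability one, for all sufficiently large $n$ and all $n'>n$,

$$\sum_{k=n}^{n'-1}M_k\le\rho+\frac\rho{2h}\log\frac{n'}n\le\rho+\frac\rho{2hA}\sum_{k=n}^{n'-1}a_k. \tag{4.10}$$

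We also have the elementary inequality

$$0\le|x+v-z|-|x-z|-\langle e(x),v\rangle\le\frac{|v|^2}{2\rho}\qquad\text{for }|x-z|\ge\rho. \tag{4.11}$$

Together with Lemma 4 and $\lambda_k\to\infty$, it gives, for large $k$,

$$E\{r_{k+1}-r_k\mid\mathcal F_k\}\le-\frac\rho{2hA}a_k\quad\text{on }\{\rho\le r_k\le1\}. \tag{4.12}$$

By (4.10) and (4.12), if $n$ is large and $r_n,\dots,r_{n'-1}\in[\rho,1]$, then $r_{n'}\le r_n+\rho$. Moreover, $b_k|W_k|\le\rho$ eventually, with probability one. Every late excursion from $\{r_k<\rho\}$ therefore starts at distance at most $2\rho$ and, by induction, never exceeds $3\rho$. Hence $\limsup r_k\le3\rho$. Letting $\rho\to0$ along a sequence proves (a).

The argument applies from any starting time. By Fubini's theorem, we can fix a sequence of phases for which the chain converges to $z$ with probability one from every starting time and Lebesgue-almost every state. Start this chain at an arbitrary $x$. The acceptance probability at $x$ tends to one, so some candidate is eventually accepted. For each possible time of first acceptance, the new state has an absolutely continuous law. The Markov property then gives (b).

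*Proof of Lemma 3.* First take the sawtooth $g(u)=\{u/\Lambda\}-\frac12$, where braces denote the fractional part. For $t>0$ put $s=\{t/\Lambda\}$. The increment $g(\Theta+t)-g(\Theta)$ equals $s$ with probability $1-s$, and $s-1$ with probability $s$. The increment for $-t$ is distributed as its negative. The mean squares of the two positive parts are therefore $s^2(1-s)$ and $s(1-s)^2$. Hence, with $s=\{Y/\Lambda\}$,

$$2\kappa=E\big\{Y1_{\{Y>0\}}\,s(1-s)(1-2s)\big\}.$$

Since $0\le\Lambda s\le Y$ on $\{Y>0\}$, dominated convergence gives $2\Lambda\kappa\to1/2$ as $\Lambda\to\infty$. Fix $\Lambda$ with $\kappa>0$. Convolution with a narrow smooth probability density preserves the period, the mean, and the bound. It also preserves $\kappa>0$, again by dominated convergence. □

*Proof of Lemma 4.* Suppose first that $|x-z|>4R$. The errors affect the step only if the candidate lies in the support of $\psi$, which requires $|W_k|\ge c/b_k$. They therefore change $m_k(x)$ by $O(\ell_k(x)e^{-c/b_k^2})$. Lemma 1(b), applied with zero errors, gives the assertion because $b_kk^{-2q}=o(a_k)$.

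Now let $\rho\le|x-z|\le4R$, so that $\ell_k(x)=b_k$ for large $k$. Write $e=e(x)$ and $\Theta=\Theta_k+|x-z|/b_k$, which is uniform modulo $\Lambda$. Put

$$D=\nu_k\psi(x)\big(g(\Theta+\langle e,W\rangle)-g(\Theta)\big),\qquad \Delta=D+\frac{b_k}{T_k}\langle\nabla U(x),W\rangle .$$

By (4.11) and the smoothness of $U$, $\psi$, and $g$,

$$\frac{U_k(x+b_kW)-U_k(x)}{T_k}=\Delta+O\big((a_k+b_k\nu_k)(1+|W|^2)\big).$$

The function $t\mapsto\exp(-[t]^+)$ is Lipschitz, so $m_k(x)=b_kE\{W\exp(-[\Delta]^+)\}+o(a_k)$. By (4.7),

$$\exp(-[\Delta]^+)=1-[\Delta]^++\tfrac12([D]^+)^2+O\big(\nu_k^3(1+|W|^3)\big). \tag{4.13}$$

The map $(W,\Theta)\mapsto(-W,\Theta+\langle e,W\rangle)$ preserves the joint law and changes the sign of $\Delta$. Hence $E\{W|\Delta|\}=0$. Averaging over $\Theta$ gives $E\{WD\}=0$. Therefore

$$b_kE\{W[\Delta]^+\}=\tfrac12b_kE\{W\Delta\}=a_k\nabla U(x).$$

Finally, $D$ depends on $W$ only through $\langle e,W\rangle$, so

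$$\tfrac12b_kE\{W([D]^+)^2\}=-\kappa b_k\nu_k^2\psi(x)^2e=-\kappa a_k\lambda_k\psi(x)^2e .$$

The remainder in (4.13) contributes $O(b_k\nu_k^3)=o(a_k)$. □

*Remark 2.* The errors (4.9) oscillate on the scale of one step, so their gradients are large. The drift they create is quadratic in their amplitude, and it overtakes the gradient drift when $\varepsilon_k\gg\sqrt{b_kT_k}$. This is condition (3.2). Theorems 2 and 3 settle every power of $k$, but they do not show that the factor $(\log\log k)^{3/4}$ is optimal.

### 4.3. Proof of Theorem 4

Constants in this subsection are universal, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\Pi)$. Put

$$\mathcal L=I-P,\qquad N=\lceil3\tau\rceil,\qquad M=\max_{k\le N}\|f_k\| .$$

**LEMMA 5.** *Under Condition 3, if $f_0\in L^2(\Pi)$, then $M<\infty$. For $n\le N$ and any $u_j\in L^2(\Pi)$,*

$$\Big\|\sum_{j<n}\mathcal LP^ju_j\Big\|\le C\sqrt{\log\tau}\,\max_j\|u_j\|, \tag{4.14}$$

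$$\Big\|f_n-P^nf_0+\sum_{k<n}\mathcal LP^{n-1-k}(f_kV_k)\Big\|\le C\eta\|f_0-1\|+C\eta^2\sqrt\tau\,M. \tag{4.15}$$

We derive both parts of the theorem before proving the lemma.

*Part* (a). Since $\|f_0-1\|\le M$ and $\eta\le C\delta$, the lemma gives $\|f_n-P^nf_0\|\le C_1\delta M$ for $n\le N$. Suppose that $C_1\delta\le1/8$. Then $M\le2\|f_0\|\le2+2\|f_0-1\|$, and hence

$$\|f_n-1\|\le\big(e^{-n/\tau}+\tfrac14\big)\|f_0-1\|+2C_1\delta,\qquad n\le N .$$

The coefficient in parentheses is at most $2$ throughout, and at most $1/2$ at $n=N$. Iterating over blocks of length $N\le4\tau$ proves (a).

*Part* (b). Let $\Sigma$ be the cycle of length $m=2^r$, where $r\ge2$, and let $U=0$. Let $Q$ stay in place with probability $1/2$ and move to each neighbor with probability $1/4$. Then $P=Q$, $\Pi$ is uniform, and the eigenvalues of $\mathcal L$ are $\sin^2(\pi j/m)$.

Choose the largest $r$ for which $\sin^2(\pi/m)\ge1/\tau$. Condition 3 holds, $m$ is comparable to $\sqrt\tau$, and $r-1$ is comparable to $\log\tau$. We give one error sequence for each term of $\delta$.

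First let $|x|$ be the distance from $x$ to $0$ on the cycle. Take independent $\Theta_k$, uniform on $\{0,1,2\}$, and set

$$V_k(x)=\eta\big(((|x|+\Theta_k)\bmod3)-1\big).$$

After averaging over the phase, outward and inward moves are accepted with probabilities

$$\alpha_+=\frac{1+2e^{-\eta}}3,\qquad \alpha_-=\frac{2+e^{-2\eta}}3 .$$

Their difference is $\alpha_--\alpha_+=(1-e^{-\eta})^2/3\ge c\eta^2$. The averaged chain converges to its invariant density $f(x)\propto(\alpha_+/\alpha_-)^{|x|}$.

For $0\le x<m/4$ we have $f(x+m/4)=tf(x)$, where $t\le e^{-c\eta^2m}$. Since $|f(x)-1|+|tf(x)-1|\ge1-t$, it follows that $\|f-1\|_1\ge(1-t)/4$. By convexity, for large $n$ some deterministic choice of phases gives

$$\|f_n-1\|_1\ge c\big(\eta^2\sqrt\tau\wedge1\big). \tag{4.16}$$

If $C_1\delta>1/8$, this already proves (b). Indeed, $\eta\sqrt{\log\tau}\le C(\eta^2\sqrt\tau)^{1/2}$, so $\eta^2\sqrt\tau$ is then bounded below.

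Assume therefore that $C_1\delta\le1/8$. For $f_0=1$ and any errors, we have $M\le2$ and $\|f_k-1\|\le C\delta$. By (4.14), replacing $f_kV_k$ by $V_k$ in (4.15) costs at most $C\eta\delta\sqrt{\log\tau}\le C\eta^2\sqrt\tau$. Thus

$$\Big\|f_n-1+\sum_{j<n}\mathcal LP^jV_{n-1-j}\Big\|\le C\eta^2\sqrt\tau,\qquad n\le N. \tag{4.17}$$

For $2\le i\le r$ let $\phi_i(x)=\cos(2\pi x/2^i)$. This is an eigenfunction of $\mathcal L$ with eigenvalue $\mu_i=\sin^2(\pi/2^i)$. Take $n=4^{r-1}\le\pi^2\tau/4\le N$. Set $V_{n-1}=0$ and

$$V_{n-1-j}=\eta\phi_i\qquad\text{for }4^{i-2}\le j<4^{i-1}.$$

The sum in (4.17) then equals $\eta\Phi$, where

$$\Phi=\sum_{i=2}^r(t_i-t_i^4)\phi_i,\qquad t_i=(1-\mu_i)^{4^{i-2}}\in[e^{-2},e^{-1/4}].$$

Because $\phi_i(x+2^{i-1})=-\phi_i(x)$, the $\phi_i$ are martingale differences under $\Pi$ for the filtration generated by $x\bmod2^i$. They are bounded by one and have variance $1/2$. Orthogonality gives $\|\Phi\|\ge c\sqrt{r-1}$, and Azuma's inequality gives $\|\Phi\|_{L^4}\le C\sqrt{r-1}$. By Hölder's inequality, $\|\Phi\|_1\ge\|\Phi\|^3/\|\Phi\|_{L^4}^2\ge c\sqrt{r-1}$. For this error sequence, therefore,

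$$\|f_n-1\|_1\ge c\eta\sqrt{\log\tau}-C\eta^2\sqrt\tau. \tag{4.18}$$

The larger of the right sides of (4.16) and (4.18) is at least a constant multiple of $\delta$. This proves (b).

*Proof of Lemma 5.* The measure

$$J(dx,dy)=\Pi(dx)Q(x,dy)e^{-[U(y)-U(x)]^+}$$

is symmetric, and its marginals are at most $\Pi$. Put

$$\mathcal E(h)=\langle h,\mathcal Lh\rangle=\tfrac12\iint(h(y)-h(x))^2\,dJ .$$

Since $0\le P\le I$, we have $\mathcal E(Ph)\le\mathcal E(h)\le\|h\|^2$ and $\|Ph\|^2\le\|h\|^2-\mathcal E(h)$. The spectral theorem also gives

$$\sum_{j\ge0}\mathcal E(P^jh)\le\|h\|^2,\qquad \sum_{j\ge0}(j+1)\|\mathcal LP^jh\|^2\le\|h\|^2, \tag{4.19}$$

because the corresponding multipliers at $\lambda\in[0,1)$ are $(1+\lambda)^{-1}$ and $(1+\lambda)^{-2}$. By Cauchy–Schwarz, $\sum_{j<N}\|\mathcal LP^jh\|\le(1+\log N)^{1/2}\|h\|$. Duality gives (4.14).

Let $R_k=f_{k+1}-Pf_k$. By (4.1),

$$\langle R_k,h\rangle=\iint f_k(x)\,(h(y)-h(x))\big(e^{V_k(x)-S_k(x,y)}-1\big)\,dJ. \tag{4.20}$$

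It follows that $|\langle R_k,h\rangle|\le C\eta\|f_k\|\mathcal E(h)^{1/2}$. In particular, $\|R_k\|\le C\eta\|f_k\|$, so $M<\infty$. Expanding the square, we obtain

$$\begin{aligned}\|f_{k+1}\|^2&\le\|f_k\|^2-\mathcal E(f_k)+C\eta\|f_k\|\mathcal E(f_k)^{1/2}+C\eta^2\|f_k\|^2\\&\le\|f_k\|^2-\tfrac12\mathcal E(f_k)+C\eta^2\|f_k\|^2 .\end{aligned}$$

Summing, and using $\|f_N\|\ge1$ and $\|f_0\|^2-1=\|f_0-1\|^2$, gives

$$\sum_{k<N}\mathcal E(f_k)\le2\|f_0-1\|^2+C\eta^2\tau M^2. \tag{4.21}$$

Now expand the last factor of (4.20) as $V_k(x)-S_k(x,y)+O(\eta^2)$. The term $V_k(x)$ contributes $-\langle f_kV_k,\mathcal Lh\rangle$. By symmetry, the term $-S_k$ contributes

$$\tfrac12\iint(f_k(y)-f_k(x))(h(y)-h(x))S_k(x,y)\,dJ .$$

Hence, for $k<N$,

$$|\langle R_k+\mathcal L(f_kV_k),h\rangle|\le C\big(\eta\,\mathcal E(f_k)^{1/2}+\eta^2M\big)\mathcal E(h)^{1/2}. \tag{4.22}$$

We have $f_n-P^nf_0=\sum_{k<n}P^{n-1-k}R_k$. Apply (4.22) with $h=P^{n-1-k}\phi$, where $\|\phi\|=1$, and sum over $k$. Cauchy–Schwarz, (4.19), and (4.21) give (4.15). □

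*Remark 3.* Theorems 2 and 4(a) also hold when each energy evaluation has its own independent error, with a law depending measurably on the point and on $k$, subject to the same bounds. Replace $V_k(x)$ and $S_k(x,y)$ by their expectations. The latter remains symmetric, and Lemma 1 and the expansion of (4.20) are preserved by averaging. The proofs use nothing else about the errors.
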